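\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wm}{w_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lk}{lk}

\title{The Minimum Width of ReLU Networks:\\ A Staircase between $L^p$ and Uniform Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The width that a deep network needs for universal approximation depends on how the error is measured. For ReLU networks with $n$ inputs in a cube and $m$ outputs, it is $\max\{n,m,2\}$ in $L^p$ and is generally larger in the uniform norm. We study how this gap opens along the Sobolev spaces $W^{s,p}$, and find a whole sequence of phase transitions. If $0<s<1$ and $k<sp<k+1$ for an integer $k\le (n+m-2)/3$, the minimum width is exactly
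\[
\max\{n,\ m,\ 2k+2\}.
\]
Past the first threshold it is therefore set by the norm alone, and it rises in steps of \emph{two}. For scalar outputs we determine the minimum width for all $n$, all $0\le s\le1$ and all $1\le p<\infty$, critical exponents included. The upper bounds reverse an argument of Lu et al., who limited narrow networks by finding rays along which they are constant. We show that these rays can be steered, and use this to free a neuron at almost no cost. The lower bounds come from a parity law for linking numbers.
\end{abstract}

\section{Introduction}

Neural networks are often asked to fit more than the values of a function on average. In the numerical solution of differential and integral equations, for instance, the natural error is a Sobolev norm, which also penalizes oscillation. It is then important to know which architectures can make such an error small.

For deep networks, the basic constraint is the width. Lu et al.\ [12] discovered a phase transition: ReLU networks of width $n+4$ approximate every integrable function on $\R^n$, and those of width $n$ approximate none but zero. Later work showed that the place of the transition depends on the norm. For maps from the $n$-dimensional cube to $\R^m$, width $\max\{n,m,2\}$ is necessary and sufficient in $L^p$ [11]. In the uniform norm, width $\max\{n,m\}$ fails whenever $m\le2n$ [6][11][15].

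These results describe two ends of a scale. The optimal $L^p$ construction is nearly piecewise constant and jumps across thin walls, which a Sobolev norm does not tolerate once $sp>1$. The lower bounds for the uniform norm use the values of a network on prescribed sets, which a Sobolev norm need not control. This leads to the following question.

\emph{As the norm is strengthened from $L^p$ towards the uniform norm, when does the minimum width increase, and by how much?}

We show that it changes at integer values of $sp$, and in general does so many times. Our results are the following.
\begin{itemize}
\item For $s<1$, ReLU networks of width $\max\{n,m,2\lfloor sp\rfloor+2\}$ are dense in $W^{s,p}$, for all $n$ and $m$.
\item If $k<sp$ is an integer with $3k+2\le n+m$, networks of width $2k+1$ are not dense. For $s<1$ and $k<sp<k+1$ this gives the exact minimum width. When $n=m$ it exhibits about $n/6$ consecutive phase transitions.
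\item For one output and $n\ge2$ there is a single transition. The minimum width is $n$ if $sp\le\lfloor n/2\rfloor$ and $n+1$ otherwise, except that $W^{1,1}$ needs $n+1$ in dimensions two and three.
\end{itemize}

\subsection{Related Work}

We start from two ideas of Lu et al.\ [12]. The first is to let some neurons carry the input while others accumulate the output. The second is that a network of width $n$ is affine on a shrinking convex set, and that on the part removed by each layer it is constant along pieces of rays. Hanin and Sellke [6] used the same structure, and introduced max--min strings, to place the uniform minimum width between $n+1$ and $n+m$. Park et al.\ [13], Cai [2] and Kim et al.\ [11] obtained exact values in $L^p$. The closest construction to ours is that of [11], which uses a ReLU layer as an oblique projection onto a half-space.

For the uniform norm, Johnson [10] and Hwang [8] compared narrow networks with homeomorphisms. Rochau et al.\ [15], extending [11], proved the lower bound $\max\{n,m\}+1$ for $m\le2n$. Chu and Weinkove [3] obtained the value $n+m$ for $m\le n$ and $n\in\{2,3,4,7,8\}$. Ren and Lim [14] showed that width $n$ cannot separate linked manifolds. Hwang [9] studied $C^1$ targets in the $W^{1,\infty}$ norm, which is stronger than all the norms considered here.

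We also borrow from geometry and analysis. That a Sobolev norm controls a map on generic complexes of dimension below $sp$ is a standard principle; see Bethuel [1]. Hencl and Mal\'y [7] combined it with linking numbers, and met the exponent $\lfloor n/2\rfloor$, in their work on Jacobians. Our lower bound uses van Kampen's parity theorem [18] and a sum of linking numbers in the manner of Conway and Gordon [4]. It is modelled on Taniyama's drawing of a planar graph all of whose spatial lifts are linked [17]. The flow between dual skeleta in Lemma 5 is a classical device of topology, and the proof of Theorem 4 adapts Smale's rearrangement of critical values [16].

Section 2 fixes notation. Section 3 presents the approximation theorem, Section 4 the lower bounds and exact values, and Section 5 concludes. The main text explains the ideas, and the Appendix contains the proofs.

\section{Preliminaries}

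A ReLU network is an alternating composition of affine maps and the coordinatewise activation $a^+=\max\{a,0\}$. It has at least one hidden layer, and its output layer is affine. It has width $w$ if every hidden layer has at most $w$ neurons. The depth is unrestricted.

Throughout, $0\le s\le1$ and $1\le p<\infty$. On a domain $\Omega\subset\R^n$ the norm of $W^{s,p}$ is $\|u\|_{L^p}+[u]_{s,p}$, where $[u]_{0,p}=0$, $[u]_{1,p}=\|Du\|_{L^p}$, and
\begin{equation}
[u]_{s,p}^p=\int_\Omega\int_\Omega\frac{|u(x)-u(x')|^p}{|x-x'|^{n+sp}}\,dx\,dx'\qquad(0<s<1).
\end{equation}
Let $Q=(0,1)^n$. The case $s=0$ is $L^p$, and for $sp>n$ convergence in $W^{s,p}(Q)$ implies uniform convergence.

We write $\wm$ for the least $w$ such that ReLU networks of width $w$ are dense in $W^{s,p}(Q;\R^m)$. Density in this space implies density in $L^p$, where the minimum width is $\max\{n,m,2\}$ [11]. Hence
\begin{equation}\label{base}
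\wm\ge\max\{n,m,2\}.
\end{equation}
All four theorems below also hold for leaky ReLU, ELU and softplus (Appendix A.5).

\section{Narrow ReLU Networks as Sobolev Approximators}

\begin{theorem}[Sobolev Approximation with Bounded Width]
For all $n,m,s,p$ we have $\wm\le n+m$. If $s<1$, then also
\begin{equation}
\wm\le\max\{n,\ m,\ 2\lfloor sp\rfloor+2\}.
\end{equation}
\end{theorem}

For the second bound we show that width $w$ approximates every smooth map $\R^w\to\R^w$ when $sp<\lfloor w/2\rfloor$. The input then fills all the neurons, and none is left for computing. The network gets around this by repeating a block with the following parts.

1) \emph{Steering the rays.} Each layer cuts a thin cap off a convex set and slides it along parallel rays. We choose the caps and directions so that the rays join into the trajectories of a prescribed vector field.

2) \emph{Freeing a neuron.} For a suitable field, this stores the last coordinate in the fine structure of the other $w-1$, which move only slightly. The stored value can be read back, except near a set of codimension $\lfloor w/2\rfloor$. Such a set is negligible for the norm when $sp<\lfloor w/2\rfloor$.

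3) \emph{Computing an output.} The free neuron computes one output while the others are carried along. The next block treats this output as an ordinary coordinate.

After $w$ blocks every input coordinate has been replaced by an output. For $s=0$ this recovers the optimal $L^p$ width.

\section{Width vs.\ Smoothness}

The term $2\lfloor sp\rfloor+2$ might look like an artifact of the construction, especially as it is always even. The next theorem shows that it is not.

\begin{theorem}
Let $0\le s\le1$ and $1\le p<\infty$.
\begin{itemize}
\item[(a)] If $sp>\lfloor n/2\rfloor$, or if $s=p=1$ and $n\in\{2,3\}$, then $\wm\ge n+1$.
\item[(b)] If $k$ is an integer with $0\le k<sp$ and $3k+2\le n+m$, then $\wm\ge2k+2$.
\end{itemize}
\end{theorem}

When $k<sp$, Sobolev convergence gives uniform convergence on almost every translate of a $k$-dimensional complex. A network of width $2k+1$ is close to the first $m$ coordinates of a homeomorphism of $\R^{2k+1}$, and a homeomorphism cannot link $k$-spheres that were unlinked. We glue a family of unlinked spheres together in the input space and prescribe $m$ coordinates on them. The gluing is such that, however the remaining coordinates are chosen, a certain sum of linking numbers is odd.

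\begin{theorem}[The Staircase]
Let $0<s<1$ and $k<sp<k+1$, where $k\ge0$ is an integer. If $3k+2\le n+m$ or $2k+1\le n$, then
\begin{equation}
\wm=\max\{n,\ m,\ 2k+2\}.
\end{equation}
\end{theorem}

The upper bound is Theorem 1. The lower bound follows from \eqref{base}, together with Theorem 2(b) when $3k+2\le n+m$ and Theorem 2(a) when $n=2k+1$.

Theorem 3 leaves out the transition points themselves. For a single output, a different choice of vector field handles these as well, and also covers $s=1$.

\begin{theorem}
Let $m=1$, $0\le s\le1$ and $1\le p<\infty$. If $n\ge2$, and either $sp<\lfloor n/2\rfloor$, or $sp=\lfloor n/2\rfloor$ with $p>1$, then $\wm=n$. In all other cases $\wm=n+1$.
\end{theorem}

Here we regard one input as time. A function is constant along a flow that moves forward in time provided its time slices have no critical points. A small perturbation of the target confines these critical points to the neighborhood of a grid, and thin spikes then move their values out of the relevant range.

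\subsection{Examples}

Table 1 lists some exact values. The first three rows have different input and output dimensions, yet end at the same width. In $H^1=W^{1,2}$ with one output, Theorem 4 gives the minimum widths $2,3,4,4,5,6,\dots$ for $n=1,2,3,4,5,6,\dots$; the dimensions four and five are critical cases.

\begin{table}[h]
\centering
\caption{The minimum width in $W^{s,p}$ for $0<s<1$.}
\medskip
\begin{tabular}{cccccc}
\toprule
$n$&$m$&$sp<8$&$8<sp<9$&$9<sp<10$&$10<sp<11$\\
\midrule
16&16&16&18&20&22\\
17&15&17&18&20&22\\
12&20&20&20&20&22\\
16&1&16&17&17&17\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Between $L^p$ and uniform approximation, the minimum width climbs a staircase. In the range of Theorem 3, a norm that controls $k$-dimensional sets requires a space in which $k$-spheres can be unlinked, that is, dimension $2k+2$, and ReLU networks need nothing more.

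For scalar outputs our answer is complete. For vector outputs we prove only bounds when $s=1$, when $sp$ is a transition point, and when $k$ is beyond the range of Theorem 3. We also give no estimate of the depth, and it would be interesting to know how it grows as $sp$ approaches a threshold.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] F. Bethuel. The approximation problem for Sobolev maps between two manifolds. Acta Math., 167:153--206, 1991.

[2] Y. Cai. Achieve the minimum width of neural networks for universal approximation. ICLR, 2023.

[3] B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

[4] J. H. Conway and C. McA. Gordon. Knots and links in spatial graphs. J. Graph Theory, 7:445--453, 1983.

[5] E. Di Nezza, G. Palatucci and E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. Bull. Sci. Math., 136:521--573, 2012.

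[6] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[7] S. Hencl and J. Mal\'y. Jacobians of Sobolev homeomorphisms. Calc. Var. Partial Differential Equations, 38:233--242, 2010.

[8] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

[9] G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. NeurIPS, 2025.

[10] J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR, 2019.

[11] N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR, 2024.

[12] Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. NIPS, 2017.

[13] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. ICLR, 2021.

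[14] J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. ICML, 2026. arXiv:2606.31856.

[15] D. Rochau, R. Chan and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.

[16] S. Smale. On gradient dynamical systems. Ann. of Math., 74:199--206, 1961.

[17] K. Taniyama. Knotted projections of planar graphs. Proc. Amer. Math. Soc., 123:3575--3579, 1995.

[18] E. R. van Kampen. Komplexe in euklidischen R\"aumen. Abh. Math. Sem. Univ. Hamburg, 9:72--78, 1933.
\par}

\appendix
\section{Appendix}

\subsection{Tools}

Fix $s$ and $p$. We use the following standard facts about Lipschitz functions on cubes; see [5] for background.
\begin{itemize}
\item[(S1)] The $W^{1,p}$ norm dominates the $W^{s,p}$ norm, and smooth functions are dense in $W^{s,p}$. Multiplying by a smooth cutoff, making a bi-Lipschitz change of variables and adding dummy variables are bounded operations.
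\item[(S2)] On a $k$-dimensional cube, the $W^{s,p}$ norm dominates the uniform norm if $sp>k$ or $s=p=k=1$.
\item[(S3)] If $u_i\to u$ in $W^{s,p}$ and $\kappa$ is Lipschitz, then $\kappa\circ u_i\to\kappa\circ u$ in $W^{s,p}$. For $s=1$ we also assume that $\kappa$ is $C^1$ near $u(x)$ for almost every $x$.
\item[(S4)] If $s<1$, uniform convergence with bounded Lipschitz constants implies convergence in $W^{s,p}$.
\end{itemize}
The last two follow from dominated convergence for the difference quotients or gradients, after passing to subsequences that converge almost everywhere.

\begin{lemma}
Let $\Omega\subset\R^a$ be a cube and $S:\overline\Omega\to\R^b$ be Lipschitz. Let $u_i$ be Lipschitz maps that tend to $0$ in $W^{s,p}$ on an open cube containing $S(\overline\Omega)$. Along a subsequence, $u_i(S+\alpha)\to0$ in $W^{s,p}(\Omega)$ for almost every small $\alpha\in\R^b$.
\end{lemma}

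\begin{proof}
After a cutoff, it suffices to prove
\[
\int_{\R^b}\|u(S+\alpha)\|^p_{W^{s,p}(\Omega)}\,d\alpha\le C\|u\|^p_{W^{s,p}(\R^b)}.
\]
For the $L^p$ term and for $s=1$, use Fubini's theorem and the chain rule. For $0<s<1$ put $\omega(y)=\|u(\cdot+y)-u\|_{L^p}^p$. Averaging $\omega(y)\le2^{p-1}(\omega(y')+\omega(y-y'))$ over $|y'|\le r$ gives $\omega(y)\le Cr^{-b}\int_{|y'|\le2r}\omega$ for $|y|\le r$. If $S$ is $L$-Lipschitz, the integral of the seminorm term is thus
\[
\int_\Omega\int_\Omega\frac{\omega(S(x)-S(x'))}{|x-x'|^{a+sp}}\,dx\,dx'
\le C\int_0^\infty r^{-1-sp-b}\int_{|y|\le2Lr}\omega(y)\,dy\,dr
=C'[u]_{s,p}^p.\qedhere
\]
\end{proof}

Let $\N_w$ be the class of smooth maps between Euclidean spaces that are, on every cube, $W^{s,p}$ limits of networks of width $w$. A neuron can carry any bounded value unchanged: add a large constant before the activation and subtract it afterwards. In particular, $\N_w$ contains the affine maps between spaces of dimension at most $w$.

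\begin{lemma}
The class $\N_w$ is closed under composition.
\end{lemma}

\begin{proof}
Let $F,S\in\N_w$ and fix a cube $\Omega$. Take networks $S_l\to S$ on $\Omega$, and $F_i\to F$ on a large cube. By Lemma 1 we may assume that $F_i(S+\alpha)\to F(S+\alpha)$ for almost every small $\alpha$. By Fubini's theorem, for almost every $\alpha$ each $F_i$ is affine near $S(x)+\alpha$ for almost every $x$. Then (S3) shows that $F_i(S+\alpha)$ is the limit of the width-$w$ networks $F_i(S_l+\alpha)$. Finally, $F(S+\alpha)\to F\circ S$ as $\alpha\to0$.
\end{proof}

\subsection{Proof of Theorem 1}

Write points of $\R^{d+1}$ as $x=(z,t)$, with $z\in\R^d$. Given a smooth compactly supported $v:\R^{d+1}\to\R^d$, consider the vector field $V=(v,1)$. Along the trajectory through $x$, the $z$-coordinate is eventually constant. Call this constant $\Phi_v(x)$.

\begin{lemma}[Steering the rays]
We have $\Phi_v\in\N_{d+1}$. More generally, $\N_{d+1}$ contains every smooth $\Phi:\R^{d+1}\to\R^d$ such that $\Phi(\cdot,t)$ is a diffeomorphism for all $t$ and is the identity for all large $t$.
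\end{lemma}

\begin{proof}
In the general case, $\Phi$ is constant along the trajectories of $(v,1)$ for $v=-(D_z\Phi)^{-1}\partial_t\Phi$, and $v=0$ for $t\ge T$, say. The trajectories from a given cube stay in a compact set until time $T$. Cutting off $v$ outside that set gives $\Phi=\Phi_v$ on the cube. So let $\Phi=\Phi_v$. Its derivatives are bounded, and $D\Phi\,V=0$. By (S1) it suffices to approximate it in $W^{1,p}$ on a cube $\Omega$.

\emph{Step 1: convex surfaces.} Fix $R>\sup|v|$ and put $c(z)=\sqrt{1+|z|^2}/(4R\sqrt d)$. Then $|\nabla c\cdot\xi|\le1/4$ for $\xi\in[-R,R]^d$. Let $\Sigma_r$ be the graph of $c+r$. The flow $Y^\delta$ of $Y=V/(1-\nabla c\cdot v)$ maps $\Sigma_r$ onto $\Sigma_{r+\delta}$ and preserves $\Phi$. Choose $r_-<r_+$ so that $\Omega$ and the support of $v$ lie between $\Sigma_{r_-}$ and $\Sigma_{r_+}$. On $\Sigma_{r_+}$ we have $\Phi(z,t)=z$. Divide $[r_-,r_+]$ into steps of length $\delta$, and write
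\[
Y^\delta(x)-x=\delta\lambda(x)\,(\bar v(x),1).
\]
Here $\lambda\in[4/5,4/3]$, and $\bar v=v+O(\delta)$ is a weighted average of values of $v$. Both have derivatives bounded uniformly in small $\delta$, and $(\lambda,\bar v)=(1,0)$ for large $|z|$.

\emph{Step 2: broken rays.} Let $b_1,\dots,b_J$ be the tensor product Bernstein polynomials of degree $N$ on $[-R,R]^d$, with nodes $\xi_j$. In the open cube they are positive and satisfy
\begin{equation}\label{bern}
\sum_jb_j(\xi)=1,\qquad\sum_jb_j(\xi)\xi_j=\xi,\qquad\sum_jb_j(\xi)|\xi_j-\xi|^2\le dR^2/N.
\end{equation}
Put $\zeta_j=(\xi_j,1)$. For a step starting at $r$ and for $x=(z,c(z)+r)$, define
\[
x_j(z)=x+\delta\lambda(x)\sum_{i\le j}b_i(\bar v(x))\,\zeta_i\qquad(0\le j\le J).
\]
Thus $x_0=x$ and $x_J=Y^\delta(x)$. The map $x_j-x_0$ has $C^2$ norm $O_N(\delta)$ and is constant for large $|z|$. For $\delta$ small in terms of $N$, the image of $x_j$ is therefore the graph of a smooth function $c_j$ that is $C^2$-close to $c+r$ and is a translate of $c$ outside a fixed ball. The Hessian of $c$ is uniformly positive on that ball, so $c_j$ is convex. Also $|\nabla c_j\cdot\xi|\le1/2$ for $\xi\in[-R,R]^d$, so every line with direction $\zeta_i$ crosses each graph exactly once, upwards. As $x_j-x_{j-1}$ is a positive multiple of $\zeta_j$, we get $c_j>c_{j-1}$, and the segments $[x_{j-1},x_j]$ fill the shell between the two graphs.

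Let $\Pi_j$ fix the points above the graph of $c_j$ and slide the other points onto it along $\zeta_j$. Compose these slides over all steps, from the lowest graph to the highest, and then drop $t$. Call the result $\tilde\Phi$. A point $y\in[x_{j-1},x_j]$ is carried to $Y^\delta(x)$, then to $Y^{2\delta}(x)$, and so on up to $\Sigma_{r_+}$. Hence $\tilde\Phi(y)=\Phi(x)$, and $|\tilde\Phi-\Phi|=O(\delta)$ on $\Omega$.

\emph{Step 3: the derivative.} Parametrize a shell by $y=x_{j-1}(z)+a\zeta_j$, where $0<a<\delta\lambda b_j(\bar v)$. For small $\delta$, the Jacobian matrix of this parametrization and its inverse are bounded independently of $N$. In these coordinates
\[
\partial_z(\tilde\Phi-\Phi)=O_N(\delta),\qquad
\partial_a(\tilde\Phi-\Phi)=-D\Phi(y)\zeta_j=-D_z\Phi(y)\,(\xi_j-v(y)).
\]
So $|D\tilde\Phi-D\Phi|\le C|\xi_j-\bar v(x)|+O_N(\delta)$. Summing over the shells and using \eqref{bern},
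\[
\int_\Omega|D\tilde\Phi-D\Phi|^2\le C/N+O_N(\delta^2).
\]
The integrand is uniformly bounded. Taking $N$ large and then $\delta$ small makes $\tilde\Phi$ as close to $\Phi$ in $W^{1,p}(\Omega)$ as we wish.

\emph{Step 4: the network.} Each slide has the form $\Pi(x)=x+\tau(x)^+\zeta$ with $\zeta=(\xi,1)$, where $x+\tau(x)\zeta$ lies on the graph. The function $\tau$ is smooth and Lipschitz, and $\tau(x+a\zeta)=\tau(x)-a$. It is convex, because $\tau(x)\le a$ means that $x+a\zeta$ lies in a convex epigraph.

Let $\ell_1,\ell_2,\dots$ be the tangent affine functions of $\tau$ at a dense sequence of points. They too satisfy $\ell(x+a\zeta)=\ell(x)-a$. In the affine coordinates $(z-t\xi,-\ell(x))$, the map $x\mapsto x+\ell(x)^+\zeta$ carries the first $d$ coordinates and applies ReLU to the last. On bounded sets it is thus a layer of width $d+1$. The composition of these maps for $\ell_1,\dots,\ell_i$ is
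\[
\Pi^{(i)}(x)=x+\tau_i(x)^+\zeta,\qquad\tau_i=\max\{\ell_1,\dots,\ell_i\}.
\]
We have $\tau_i\to\tau$ locally uniformly. The same holds for the gradients: by convexity $\nabla\tau_i(x)\cdot e\le(\tau_i(x+\eta e)-\tau_i(x))/\eta$ for every unit vector $e$, and we let $i\to\infty$ and then $\eta\to0$. Hence $\Pi^{(i)}\to\Pi$ in $W^{1,\infty}$ near every point where $\tau\ne0$, and $\Pi$ is smooth near such points.

A point in an open shell is strictly above the earlier graphs, and arrives at each remaining slide strictly below its graph. So the networks obtained by replacing every $\Pi$ with $\Pi^{(i)}$ converge to $\tilde\Phi$ in $W^{1,\infty}$ near almost every point of $\Omega$. Their Lipschitz constants on $\Omega$ are bounded in $i$, so they converge in $W^{1,p}(\Omega)$.
\end{proof}

\begin{proof}[Proof of the bound $n+m$]
Let $f:\R^n\to\R^m$ be smooth. On a given cube we may assume that it has compact support. Write its argument as $(x',t)$ and add an accumulator $y\in\R^m$. By Lemma 3, the map $((x',y),t)\mapsto(x',y+f(x',t))$ belongs to $\N_{n+m}$. Composing with the inclusion of $\{y=0\}$ and the projection onto the last $m$ coordinates gives $f\in\N_{n+m}$.
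\end{proof}

This construction uses up the coordinate $t$. The next lemma keeps all coordinates. It is a version of the max--min construction of [6] with bounded slopes.

\begin{lemma}[Computing an output]
If $s<1$ and $\varphi:\R^d\to\R$ is smooth, then $z\mapsto(z,\varphi(z))$ belongs to $\N_{d+1}$.
\end{lemma}

\begin{proof}
Fix a cube and put $r_j(z)=j\delta-|z|^2$. For a large $K$ independent of $\delta$, the function $\varphi+Kr_j$ is concave on the cube and $\varphi-Kr_j$ is convex. Starting from $g_0=0$, define
\[
g_j=\max\{\min\{g_{j-1},\varphi+Kr_j\},\ \varphi-Kr_j\}
\]
until $r_j\ge0$ on the whole cube. At the first $j\ge1$ with $r_j(z)\ge0$ we get $|g_j(z)-\varphi(z)|\le Kr_j(z)\le K\delta$, and later steps do not change this value.

Replace each concave function by a minimum, and each convex one by a maximum, of finitely many tangent affine functions, with error at most $\delta$. The result $g$ is within $(K+1)\delta$ of $\varphi$, and its Lipschitz constant is bounded independently of $\delta$. It is built by the updates $g\mapsto\ell+(g-\ell)^+$ and $g\mapsto\ell-(\ell-g)^+$ with $\ell$ affine in $z$. These use one neuron while $d$ others carry $z$. Now apply (S4).
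\end{proof}

\begin{lemma}[Freeing a neuron]
Let $w\ge2$, $s<1$ and $sp<\lfloor w/2\rfloor$, and let $\Omega\subset\R^w$ be a cube. There are maps $E:\R^w\to\R^{w-1}$ in $\N_w$ and smooth $G:\R^{w-1}\to\R$ such that $(E,G\circ E)$ is arbitrarily close to the identity in $W^{s,p}(\Omega)$.
\end{lemma}

\begin{proof}
Put $q=\lfloor w/2\rfloor$ and $d=w-1\ge2q-1$. Let $|t|<M$ on $\Omega$, and fix $\theta$ with $s<\theta<1$ and $\theta p<q$. Write $\langle a\rangle_R$ for the truncation of $a$ to $[-R,R]$.

\emph{A flow that shifts a median.} Let $X^\tau$ be the flow on $\R^d$ of $X=\sum_{i=1}^{2q-1}\sin z_i\,\partial_i$. It moves each coordinate by at most $\pi$, and $\|DX^\tau\|\le e^{|\tau|}$. It adds $\tau$ to each
\[
\mu_i=\log|\tan(z_i/2)|\in[-\infty,\infty]\qquad(i\le2q-1),
\]
and hence to their median $\mu$. Put $\nu=1/\cosh\mu$. Since $|\sin z_i|=1/\cosh\mu_i$, the function $\nu$ is a continuous selection from the functions $|\sin z_i|$, and so is $1$-Lipschitz. On $\{\nu>0\}$ the median is locally Lipschitz, with $|\nabla\mu|\le1/\nu$. At least $q$ indices have $|\mu_i|\ge|\mu|$, that is, $|\sin z_i|\le\nu$. So $\{\nu<r\}$ has measure $O(r^q)$ in each period cell, and $\nu^{-\theta p}$ is locally integrable.

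If $|u|\le C$ and $|Du|\le C/\nu$ on the slab $|t|<M$, then
\begin{equation}\label{holder}
|u(x)-u(x')|\le C'\bigl(|x-x'|/\nu(z)\bigr)^\theta .
\end{equation}
Indeed, if $|x-x'|\le\nu(z)/2$, then $\nu\ge\nu(z)/2$ on the segment and we integrate $Du$. Otherwise we use the bound on $u$.

\emph{The code.} For $R>1$ define the Lipschitz maps
\[
\tau(z,t)=t-(1-1/R)\langle\mu(z)\rangle_R,\qquad P(z,t)=X^{\tau(z,t)}(z)
\]
on the slab. Since $e^{|\mu|}\le2/\nu$, we have $|DP|\le C/\nu$. Moreover $\mu(P)=\mu+\tau$. Hence both $P-z$ and $u_R=\langle\mu(P)\rangle_M-t$ satisfy \eqref{holder}, with constants independent of $R$. Where $|\mu|\le R$ we have $\mu(P)=t+\mu/R$, so $u_R\to0$ almost everywhere as $R\to\infty$.

For $0<h\le1$ put $E(z,t)=hP(z/h,t)$ and $G(y)=\langle\mu(y/h)\rangle_M$. Then $|E-z|\le Ch$. For $s>0$, inequality \eqref{holder} and periodicity give
\[
[E-z]_{s,p}^p\le Ch^{(1-\theta)p}\int_\Omega\int_\Omega\nu(z/h)^{-\theta p}\,|x-x'|^{(\theta-s)p-w}\,dx'\,dx\le C'h^{(1-\theta)p},
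\]
uniformly in $R$. Fix a small $h$. The remaining error is $G\circ E-t=u_R(z/h,t)$. It tends to zero in $W^{s,p}(\Omega)$ as $R\to\infty$, by dominated convergence with a multiple of the same integrand.

\emph{Smoothing.} Fix a large $R$, and mollify $\langle\mu\rangle_R$ in the definition of $\tau$ and $\langle\mu\rangle_M$ in that of $G$. By (S4), the effect on $(E,G\circ E)$ is arbitrarily small. Since $X\cdot\nabla\langle\mu\rangle_R\le1$ and $X$ is Lipschitz, a fine enough mollification gives $X\cdot\nabla_z\tau>-1$. This persists when we multiply $\tau$ by a compactly supported smooth function of $t$, with values in $[0,1]$, that equals $1$ on $[-M,M]$. Now
\[
\det D_zP=(1+X\cdot\nabla_z\tau)\det DX^\tau>0.
\]
As $P-z$ is bounded, each $P(\cdot,t)$ is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism. It is the identity for large $t$. Lemma 3 gives $E\in\N_w$.
\end{proof}

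\begin{proof}[Proof of the second bound]
Let $s<1$ and $w=\max\{n,m,2\lfloor sp\rfloor+2\}$, so that $sp<\lfloor w/2\rfloor$. We prove by induction on $j\le w$ that a smooth map $\R^w\to\R^w$ lies in $\N_w$ if at least $w-j$ of its components are distinct coordinate functions. For $j=0$ the map is a permutation of coordinates.

Assume the claim for some $j<w$. After permuting inputs and outputs, consider
\[
F=(x_1,\dots,x_{w-j-1},f_0,f_1,\dots,f_j).
\]
On a given cube we may take the $f_i$ compactly supported, so that $F$ is Lipschitz. Take $E$ and $G$ from Lemma 5, and put $A(y)=(y,G(y))$. By (S3), $F\circ A\circ E$ is arbitrarily close to $F$ on the cube. It equals $F'\circ\Gamma\circ E$, where
\[
\Gamma(y)=\bigl(y,f_0(A(y))\bigr),\qquad
F'(y,u)=\bigl(y_1,\dots,y_{w-j-1},u,f_1(A(y)),\dots,f_j(A(y))\bigr).
\]
We have $\Gamma\in\N_w$ by Lemma 4 and $F'\in\N_w$ by the inductive hypothesis. Lemma 2 completes the induction.

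Thus $\N_w$ contains all smooth maps $\R^w\to\R^w$. Composing with an inclusion and a projection, it contains all smooth maps $\R^n\to\R^m$, and these are dense.
\end{proof}

\subsection{Proof of Theorem 2}

We regard $\R^n$ as a coordinate subspace of $\R^w$.

\begin{lemma}
Suppose that networks of width $w\ge\max\{n,m\}$ are dense in $W^{s,p}(Q;\R^m)$. Let $1\le k<sp$, or $k=s=p=1$. Let $K\subset\R^n$ be a finite union of Lipschitz images of $[0,1]^k$. For every continuous $f:K\to\R^m$ and $\epsilon>0$, some homeomorphism $H$ of $\R^w$ has its first $m$ components within $\epsilon$ of $f$ on $K$.
\end{lemma}

\begin{proof}
After a similarity we may assume $K\subset Q$. We may also assume that $f$ is smooth on $\R^n$. Take networks $F_i\to f$. By Lemma 1 and (S2), a subsequence converges uniformly on $K+\alpha$ for almost every small $\alpha$. So some network $F_i(\cdot+\alpha)$ is within $\epsilon/2$ of $f$ on $K$.

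As in [10][8], pad its weight matrices with zeros to size $w\times w$, perturb them to be invertible, and add $\delta$ times the identity to the activation. Each layer becomes a homeomorphism of $\R^w$. For small perturbations, the first $m$ outputs change by less than $\epsilon/2$ on $K$.
\end{proof}

We use the mod $2$ linking number $\lk$ of two maps from spheres to $\R^w$, with disjoint images and with dimensions adding up to $w-1$. It is invariant under homeomorphisms of $\R^w$, and under homotopies that keep the two images disjoint. It vanishes if a hyperplane separates the images. It also vanishes if both images lie in one hyperplane, since they can then be pushed to opposite sides. For piecewise linear maps in general position, it counts the crossings in the projection to $\R^{w-1}$ at which the first sphere passes over the second.

\begin{proof}[Proof of (a)]
By \eqref{base} we may assume $n\ge2$, and by keeping one output we may assume $m=1$. Suppose that width $n$ suffices, and put $k=\lfloor n/2\rfloor$. Let $K\subset\R^n$ consist of two spheres of dimensions $k$ and $n-1-k\le k$ with $\lk=1$. Let $f$ be $1$ on one and $-1$ on the other. Lemma 6 gives a homeomorphism of $\R^n$ that takes them to opposite sides of a hyperplane, which is impossible.
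\end{proof}

For (b) we need a family of spheres. Fix $k\ge1$. For each $i=0,\dots,k$ take a group of five vertices: three \emph{red} ones and two others, $b_i$ and $c_i$. A \emph{red simplex} $\sigma=(\sigma_0,\dots,\sigma_k)$ has one red vertex from each group. Define the $k$-spheres
\[
X_\sigma=\{\sigma_0,b_0\}*\dots*\{\sigma_k,b_k\},\qquad
Y_\sigma=\{\sigma_0,c_0\}*\dots*\{\sigma_k,c_k\},
\]
where $*$ denotes the join. Let $\mathcal L$ be the simplicial complex formed by their union. Call an ordered pair $(\sigma,\tau)$ of red simplices \emph{admissible} if they are disjoint. In that case $X_\sigma\cap Y_\tau=\emptyset$.

\begin{lemma}
Let $G:\mathcal L\to\R^{2k+1}$ be continuous, with $G(X_\sigma)\cap G(Y_\tau)=\emptyset$ for all admissible pairs. Then the sum of $\lk(G|_{X_\sigma},G|_{Y_\tau})$ over these pairs is odd.
\end{lemma}

\begin{proof}
Perturb $G$ to be piecewise linear and in general position, and count crossings in the projection to $\R^{2k}$. Suppose that a $k$-simplex $\alpha$ passes over a $k$-simplex $\beta$. This crossing is counted once for each admissible pair with $\alpha\subset X_\sigma$ and $\beta\subset Y_\tau$. The number of such pairs, if nonzero, is a product over $i$. The $i$th factor is $1$ if $\alpha_i$ and $\beta_i$ are both red, $2$ if exactly one is red, and $6$ if neither is. So the number is odd exactly when $\alpha$ and $\beta$ are disjoint red simplices.

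At each crossing of two disjoint red simplices, exactly one passes over the other. The sum is therefore congruent to the number of such crossings. Van Kampen's theorem [18] states that, for a general position map from the join of $k+1$ three-point sets to $\R^{2k}$, the number of crossings between disjoint $k$-simplices is odd.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that width $w=2k+1$ suffices. By \eqref{base} and part (a), we must have $k\ge1$, $n\le2k$ and $m\le2k+1$. In particular, $\R^n$ lies in a hyperplane of $\R^w$.

If $m=2k+1$, then $n\ge k+1$. Take two disjoint $k$-spheres in $\R^n$, and let $f$ map them onto a linked pair in $\R^w$. By Lemma 6 some homeomorphism changes their linking number from $0$ to $1$, a contradiction.

From now on $j=2k-m\ge0$. The hypothesis $3k+2\le n+m$ reads $n\ge k+j+2$.

\emph{Step 1: the target.} Write a point of $\mathcal L$ as $x=\sum_it_ia_i$, where $a_i$ is in the $i$th group and $t(x)=(t_0,\dots,t_k)$ is in the standard simplex $\Delta$. Let $f_0:\mathcal L\to\R^m$ be affine on simplices, with generic values at the vertices. Call $(x,y)$ a \emph{coincidence} if $x\in X_\sigma$ and $y\in Y_\tau$ for an admissible pair, and $f_0(x)=f_0(y)$. Let $T\subset\Delta$ consist of the points $t(x)$ and $t(y)$ for all coincidences.

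On a product of two disjoint $k$-simplices, the equation $f_0(x)=f_0(y)$ imposes $m$ independent conditions. So $T$ is a finite union of compact polytopes of dimension at most $j$. Every point of $T$ has at most $j$ zero coordinates. Otherwise a coincidence would involve at most $(k-j)+(k+1)=m+1$ vertices, whose images are affinely independent.

\emph{Step 2: embedding the part near the coincidences.} Define $\pi:\mathcal L\to\R^{k+1}$ by $\pi(x)_i=t_i$ if $a_i$ is red, and $\pi(x)_i=-t_i$ otherwise. Then $\|\pi(x)\|_1=1$, the point $\pi(x)$ determines $t(x)$, and $\pi$ is injective on each $X_\sigma$ and each $Y_\sigma$. Let $\varphi:\mathcal L\to\R^{j+1}$ be affine on simplices, with vertex values chosen generically after $f_0$. We claim that, for some closed neighborhood $U$ of $T$ in $\Delta$, the map $(\pi,\varphi)$ is injective on $\mathcal L_U=\{x:t(x)\in U\}$.

Let $x\ne x'$ and $\pi(x)=\pi(x')$. The two points have the same $t$, and
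\begin{equation}\label{diff}
\varphi(x)-\varphi(x')=\sum_{i\in I}t_i\bigl(\varphi(a_i)-\varphi(a_i')\bigr),
\qquad I=\{i:t_i>0,\ a_i\ne a_i'\}\ne\emptyset.
\end{equation}
There are finitely many choices of $I$ and of the vertices. For each choice, the right side is a generic linear map $\R^I\to\R^{j+1}$ applied to $t_I=(t_i)_{i\in I}$. If $|I|\le j+1$, this map is injective, so \eqref{diff} is nonzero. If $|I|>j+1$, then $t_I\ne0$ for every $t\in T$. As $t$ ranges over one polytope of $T$, the vectors $t_I$ span a space of dimension at most $j+1$, on which a generic map is injective. So the right side of \eqref{diff} has no zero on $T$, and hence none on a neighborhood of $T$. This proves the claim.

\emph{Step 3: separating the spheres elsewhere.} List all the spheres $X_\sigma$ and $Y_\sigma$ as $S_1,S_2,\dots$, and put $\rho(x)=\dist(t(x),U)$. Define Lipschitz maps
\[
e_l:S_l\to\R^{k+1}\times\R^{j+1}\subset\R^n,\qquad
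e_l(x)=\bigl((1+l\rho(x))\,\pi(x),\ \varphi(x)\bigr).
\]
Suppose $e_l(x)=e_{l'}(x')$. Then $\pi(x)=\pi(x')$, so $\rho(x)=\rho(x')$. If this number is positive, then $l=l'$, and $x=x'$ because $\pi$ is injective on $S_l$. If it is zero, then $x=x'$ by Step 2.

It follows that $f(e_l(x))=f_0(x)$ defines a continuous function on the compact set $K=\bigcup_le_l(S_l)$. It also follows that the two spheres of an admissible pair have disjoint images. These lie in a hyperplane of $\R^w$, so their linking number is zero.

\emph{Step 4: the contradiction.} By compactness there is $\epsilon>0$ such that, for every admissible pair,
\begin{equation}\label{near}
x\in X_\sigma,\quad y\in Y_\tau,\quad|f_0(x)-f_0(y)|\le2\epsilon\quad\Longrightarrow\quad x,y\in\mathcal L_U.
\end{equation}
Take $H$ from Lemma 6 for $K$, $f$ and $\epsilon$. For the maps $H\circ e_l$, every admissible pair is still disjoint and has linking number zero. On $\mathcal L_U$ all these maps are restrictions of the single map $H\circ(\pi,\varphi)$. By Tietze's theorem, extend this map from $\mathcal L_U$ to a continuous $G:\mathcal L\to\R^w$ whose first $m$ components remain within $\epsilon$ of $f_0$.

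Move each $H\circ e_l$ to $G|_{S_l}$ by the straight-line homotopy. Points of $\mathcal L_U$ do not move, and the first $m$ components stay within $\epsilon$ of $f_0$. By \eqref{near}, the spheres of an admissible pair could meet only at points of $\mathcal L_U$, so they never meet. Thus $G$ satisfies the hypothesis of Lemma 7 and all its linking numbers vanish. This contradicts that lemma.
\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Theorem 1 and \eqref{base} give $\max\{n,2\}\le\wm\le n+1$. In view of Theorem 2(a), it remains to show that width $n$ suffices when $q=\lfloor n/2\rfloor\ge1$ and either $sp<q$, or $sp=q$ and $p>1$. Let $f$ be smooth and compactly supported, and scale it so that $|f|\le1$. Write $x=(z,t)$ with $z\in\R^{n-1}$.

\emph{Step 1: a reduction.} It suffices to find smooth functions $g$, arbitrarily close to $f$ in $W^{s,p}(Q)$, such that
\begin{equation}\label{reg}
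\partial_tg\text{ has compact support},\qquad\nabla_zg\ne0\text{ wherever }|g|\le3.
\end{equation}
Indeed, let $\kappa$ be smooth, equal to the identity on $[-1,1]$, with $\kappa'=0$ outside $[-2,2]$. Let $\beta$ be smooth, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. The field
\[
v=-\beta(g)\,\partial_tg\,\nabla_zg/|\nabla_zg|^2
\]
is smooth and compactly supported. The derivative of $\kappa\circ g$ along $(v,1)$ is $\kappa'(g)(1-\beta(g))\partial_tg=0$. So $\kappa\circ g=G\circ\Phi_v$, where $G=\kappa\circ g(\cdot,t_1)$ for a large $t_1$. Since $G$ has $n-1$ inputs, the first part of the proof of Theorem 1 gives $G\in\N_n$. By Lemmas 2 and 3, $\kappa\circ g\in\N_n$. By (S3), $\kappa\circ g\to\kappa\circ f=f$ as $g\to f$.

\emph{Step 2: thin spikes.} Consider smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equal $1$ near $0$ and vanish on $[1/2,\infty)$. The norm of $\chi(|\cdot|)$ in $W^{s,p}(\R^q)$ can be made arbitrarily small. Shrinking the support by a factor $r$ multiplies the $p$th power of the seminorm by $r^{q-sp}$, which settles the case $sp<q$. If $sp=q$ and $p>1$, the shrunken functions are bounded in a reflexive space and tend to zero in $L^p$. By Mazur's lemma, convex combinations of them tend to zero in norm, and these have the same form.

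\emph{Step 3: the perturbation.} We choose $\eta$, $h$, $\chi$ and $\rho$ in this order. Indices $i$ run from $1$ to $2q-1\le n-1$. Let $L\ge1$ bound $|\nabla f|$. Take a smooth odd nondecreasing function $\psi$ that equals $1-\eta$ on $[\eta,\infty)$, and put $a_i=\psi(\partial_if)$. Then
\begin{equation}\label{ai}
|a_i|\le1-\eta,\qquad|\partial_if|-a_i\,\partial_if\le L\eta.
\end{equation}
Let $\Lambda$ be the mollification of $\dist(\cdot,2\Z)$ by an even kernel of radius $\rho$. Then $|\Lambda'|\le1$, with equality outside the $\rho$-neighborhood of $\Z$. With $\mathbf e_i$ the coordinate vectors, define
\[
\Psi(x)=x+h\sum_ia_i(x)\Lambda(z_i/h)\,\mathbf e_i.
\]
Up to an error $O_\eta(h)$, the matrix $D\Psi$ is diagonal, with entries $d_i=1+a_i\Lambda'(z_i/h)\in[\eta,2]$ and ones. For small $h$ its symmetric part is at least $\eta/2$. So $\Psi$ is a diffeomorphism, with bi-Lipschitz constants independent of $\rho$. It preserves $t$ and is the identity outside a compact set. Put
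\begin{align*}
A(z)&=2L\eta h\sum_i\Lambda(z_i/h),\\
B(z)&=6\sum_{|I|=q}\Bigl[\chi\bigl(\dist(z_I/h,(2\Z+1)^q)\bigr)-\chi\bigl(\dist(z_I/h,(2\Z)^q)\bigr)\Bigr],\\
g&=f+(A+B)\circ\Psi^{-1},
\end{align*}
where $I$ ranges over subsets of $\{1,\dots,2q-1\}$. The function $B$ is smooth, and is nondecreasing in each $\dist(z_i/h,2\Z)$. Outside a compact set $g=A+B$, so $\partial_tg$ has compact support.

\emph{Step 4: critical points.} Suppose that some $z_i/h$ is farther than $\rho$ from $\Z$, and let $\varsigma=\Lambda'(z_i/h)=\pm1$. Then $\varsigma\,\partial_iB\ge0$, and \eqref{ai} gives
\[
\varsigma\,\partial_i(g\circ\Psi)\ge(\varsigma+a_i)\,\partial_if+2L\eta-O_\eta(h)\ge L\eta-O_\eta(h)>0.
\]
Hence $\nabla_zg\ne0$ at $\Psi(x)$. Otherwise all $2q-1$ numbers $z_i/h$ are within $\rho$ of integers. One parity occurs at least $q$ times among these integers, and the other at most $q-1$ times. For $\rho$ small in terms of $\chi$, the terms of one sign in $B$ all vanish, and some term of the other sign has $\chi=1$. So $|B|\ge6$. As $|f|\le1$ and $|A|\le1$ for small $h$, we get $|g(\Psi(x))|\ge4$. This proves \eqref{reg}.

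\emph{Step 5: the error.} The function $A\circ\Psi^{-1}$ is $O(h)$. At $\Psi(x)$ its gradient has norm at most $2L\eta\sum_id_i^{-1}+O_\eta(h)$. For small $h$ we have $\det D\Psi\le Cd_i$ for every $i$. Changing variables and using $d_i\ge\eta$,
\[
\int_Q|\nabla(A\circ\Psi^{-1})|^p\le C\sum_i\int_{\Psi^{-1}(Q)}\eta^pd_i^{1-p}+O_\eta(h)\le C'\eta+O_\eta(h),
\]
uniformly in $\rho$. This is small for a suitable choice of $\eta$ and then $h$. On a bounded set, $B$ is a finite combination of rescaled translates of $\chi(|\cdot|)$ in $q$ of the variables. By (S1),
\[
\|B\circ\Psi^{-1}\|_{W^{s,p}(Q)}\le C_{\eta,h}\,\|\chi(|\cdot|)\|_{W^{s,p}(\R^q)},
\]
which Step 2 makes as small as we wish. Hence $g$ is arbitrarily close to $f$.
\end{proof}

\subsection{Other Activations}

The proof of Theorem 2 uses only \eqref{base} and the fact that the activation is Lipschitz and nondecreasing. Inequality \eqref{base} also holds for leaky ReLU with slope in $(0,1)$, for ELU and for softplus [11].

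For the upper bounds, let $\phi$ be one of these activations. For leaky ReLU let $\phi_i$ be its $i$-fold iterate, and otherwise let $\phi_i(a)=\phi(ia)/i$. Each $\phi_i$ is a $\phi$-network of width one. These functions are uniformly Lipschitz and converge to ReLU locally uniformly, and their derivatives converge locally uniformly away from $0$. Replace every ReLU in a given network by $\phi_i$. By induction over the layers, the output of each neuron converges uniformly on $Q$, and its gradient converges boundedly almost everywhere. Here we use that the gradient of a preactivation vanishes almost everywhere on its zero set. So every ReLU network is a $W^{1,p}(Q)$ limit of $\phi$-networks of the same width.

\end{document}
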